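# Sharp error bounds for regularized reconstruction with inexact kernels in generalized Besov spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how accurately the reproducing kernel of a generalized Besov space $\mathcal B^\sigma_{2,2}(M;\mathcal D)$ has to be computed for reconstruction from scattered data. For quasi-uniform points with fill distance $h$ in a space of dimension $d$, the estimate of Griebel, Rieger and Zwicknagl yields the optimal rate $h^{\sigma-d/2}$ if the kernel error is of order $h^{5\sigma-d/2}$. We show that the exact requirement for their method is $h^{2\sigma}$, and that it relaxes to $h^{2\sigma-d/3}$ if the computed kernel is positive semidefinite. No linear choice of coefficients tolerates more than $h^{2\sigma-d/2}$. A linear program tolerates $h^{2\sigma-d}$, on arbitrary point sets, and this is optimal among all reconstructions from the computed trial space. For sufficiently dense points, the linear program is optimal up to a constant for each individual bounded continuous function.

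**Keywords** Reproducing kernels · Inexact kernels · Generalized Besov spaces · Spline smoothing · Optimal recovery

**Mathematics Subject Classification** 41A25 · 41A65 · 46E22 · 65D12

## 1 Introduction

This article concerns kernel based reconstruction when the kernel is itself the result of a numerical computation. We work on a doubling metric measure space $(M,\rho,\mu)$ of finite measure and doubling dimension $d$, with an operator $\mathcal D$ whose heat kernel obeys Gaussian bounds [4, 10]. For
$$\nu:=\sigma-d/2>0,$$
Griebel, Rieger and Zwicknagl [6] identified the reproducing kernel $K$ of $\mathcal H:=\mathcal B^\sigma_{2,2}(M;\mathcal D)$ as a multiscale series. In practice the series is truncated to a kernel $K^L$ with frequencies up to order $b^L$, where $b>1$ is fixed, and the eigenpairs of $\mathcal D$ are approximated. Given points $X=\{x_1,\dots,x_N\}$, one then has a function $\widetilde K$ with
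$$|\widetilde K(x,x_n)-K^L(x,x_n)|\le\varepsilon\qquad(x\in M,\ 1\le n\le N).\tag{1}$$
With $\widetilde K_X:=(\widetilde K(x_m,x_n))_{m,n}$ and $f_X:=(f(x_n))_n$, the reconstruction studied in [6] is
$$g_\alpha:=\sum_{n=1}^Nc_n\widetilde K(\cdot,x_n),\qquad(\widetilde K_X+\alpha I)\mathbf c=f_X.\tag{2}$$

Let $h$ and $q$ be the fill distance and the separation distance of $X$. The main result of [6], Theorem 9, states that for $b^{-L}\le cq$ and $\alpha>N\varepsilon$,
$$\|f-g_\alpha\|_\infty\le C(h^\nu+\sqrt\alpha)\|f\|_{\mathcal H}+\varepsilon\Big(\frac N\alpha+\frac{CN^2\alpha^{-2}}{1-N\varepsilon/\alpha}\Big)\frac{|f_X|_2}{\sqrt N}.\tag{3}$$
(The kernel error is specified there on $X\times X$, and the proof uses it in the form (1).) To obtain the rate $h^\nu$ on the unit ball of $\mathcal H$, [6, Corollary 2] takes $\varepsilon$ of order $h^{5\nu}N^{-2}$. For $N\asymp h^{-d}$ this is $h^{5\sigma-d/2}$.

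We replace (3) by sharp estimates. Under the same hypotheses, its second term can be deleted as soon as $\alpha\ge2N\varepsilon$, see Theorem 2. Our main result, Theorem 6, treats quasi-uniform points in Ahlfors regular spaces. It shows that the worst-case uniform error, over the unit ball of $\mathcal H$ and all kernel errors of size $\varepsilon$, has the exact order
$$h^\nu+\varepsilon^{\nu/\kappa},$$
with $\kappa$ as in the table. The rate $h^\nu$ is therefore retained if and only if $\varepsilon\lesssim h^\kappa$.

| Choice of the coefficients $\mathbf c$ | $\kappa$ |
|---|---|
| method (2) with the best $\alpha$ | $2\sigma$ |
| the same, if $\widetilde K_X$ is positive semidefinite | $2\sigma-d/3$ |
| the best linear rule, even if it knows the exact Gramian | $2\sigma-d/2$ |
| the best of all rules | $2\sigma-d$ |

For $d=\sigma=2$, the requirement $h^9$ from [6] becomes $h^4$, $h^{10/3}$, $h^3$ and $h^2$, respectively. The second row applies to every kernel assembled from approximate eigenfunctions with nonnegative weights. At its threshold we have $N\varepsilon/\alpha\asymp h^{-d/3}$, so the spectral norm of the matrix error may be much larger than $\alpha$.

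The last row is attained by the linear program
$$\hat{\mathbf c}\in\operatorname*{arg\,min}_{\mathbf c\in\mathbb R^N}\ |\mathbf y-\widetilde K_X\mathbf c|_\infty+\beta|\mathbf c|_1,\qquad\hat g_\beta:=\sum_{n=1}^N\hat c_n\widetilde K(\cdot,x_n),\tag{4}$$
with data $\mathbf y=f_X$. It needs neither Ahlfors regularity nor quasi-uniformity. For $\beta=\max\{2\varepsilon,b^{-2\nu L}\}$ and $1\le p\le\infty$, Theorem 4 gives
$$\|f-\hat g_\beta\|_p\le C\big(h^{\sigma_p}+b^{-\nu L}+\sqrt\varepsilon\big)\|f\|_{\mathcal H},\qquad\sigma_p:=\sigma-d\big(\tfrac12-\tfrac1p\big)_+ .$$
Neither $N$ nor $q$ enters this bound. If the kernel error dominates the other two errors, then (4) is optimal in the uniform norm for each single bounded continuous $f$, see Theorems 4 and 5.

Let us relate this to earlier work. Truncated multiscale kernels were analyzed in [5]. Sanz-Alonso and Yang [15] treat spectral, wavelet and finite element approximations of kernels, and [14] treats approximate priors and operators on manifolds. General perturbation results for ridge regression measure the matrix error in the spectral norm [3] or relative to the regularized Gramian [1]. The mechanism of Theorem 2 is of the latter kind, and the last three rows of the table lie outside that regime. We are not aware of earlier sharp results for the model (1).

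Several of our tools have predecessors. Kernel regression by linear programming appears in [12], and the link between $\ell^1$ penalties and uncertain matrices is taken from Xu, Caramanis and Mannor [17]. The use of sampling inequalities follows [6, 13, 16], and the rates $h^{\sigma_p}$ are well known on manifolds, see [11]. The second row requires a bounded Lebesgue constant for exact smoothing. Related bounds are known for interpolation on manifolds [7] and for ridge regression with wavelet kernels [8]. We prove the version we need by conjugation with a weight, an idea of Combes and Thomas [2], compare also [9].

Section 2 fixes the setting and Section 3 provides sampling inequalities. Section 4 deals with stability and truncation for the exact kernel. The upper bounds are proved in Section 5 and their sharpness in Section 6.

## 2 Notation and auxiliary results

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Constants may depend on $M$, $\mathcal D$, $\sigma$, the cut-off function $\phi$ below and, in the regular case, on $C_0$ from Definition 1. They do not depend otherwise on $X$, nor on $L,\varepsilon,\alpha,\beta,f$. The $L^p(\mu)$ norm is $\|\cdot\|_p$, where $\|\cdot\|_\infty$ means the supremum. Vector norms are written $|\cdot|_p$.

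### 2.1 Metric measure spaces and heat kernels

Our standing assumptions are those of [6, Section 6]. The space $(M,\rho)$ is locally compact and separable with more than one point, and $\mu$ is a finite Radon measure. The volumes $V(x,r):=\mu(B(x,r))$ satisfy
$$0<V(x,2r)\le2^dV(x,r),\qquad\inf_xV(x,1)>0,$$
as well as $V(x,2r)\ge(1+c)V(x,r)$ for some $c>0$ and all $r<\operatorname{diam}M/3$. The operator $\mathcal D$ is nonnegative and self-adjoint. Its heat kernel $p_t$ is Markovian and satisfies, for $0<t\le1$,
$$p_t(x,y)\lesssim\frac{\exp(-c\rho(x,y)^2/t)}{(V(x,\sqrt t)V(y,\sqrt t))^{1/2}}.$$
For some $\alpha_H>0$ and $\rho(y,y')\le\sqrt t$, the difference $|p_t(x,y)-p_t(x,y')|$ obeys the same bound multiplied by $(\rho(y,y')/\sqrt t)^{\alpha_H}$.

Then $M$ is bounded and has no isolated points. There is an orthonormal basis of bounded continuous eigenfunctions, $\mathcal D\varphi_j=\lambda_j\varphi_j$. Put $\tau:=\sigma+2d+1$ and
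$$E_\delta(x,y):=V(x,\delta)^{-1}(1+\rho(x,y)/\delta)^{-\tau}.$$
We use the following standard consequences of doubling, see [10, Sections 2.1 and 2.2]. For $0<\delta'\le\delta\le1$, $\rho(x,x')\le\delta$ and every $\delta$-separated set $\Xi$,
$$V(x,\delta)\gtrsim\delta^d,\qquad V(y,\delta)\lesssim(1+\rho(x,y)/\delta)^dV(x,\delta),\tag{5}$$
$$\int\big(E_\delta(x,y)+E_\delta(y,x)\big)\,d\mu(y)\lesssim1,\qquad E_{\delta'}(x',y)\lesssim(\delta/\delta')^dE_\delta(x,y),\tag{6}$$
$$\sum_{\xi\in\Xi}(1+\rho(x,\xi)/\delta)^{-2d-1}\lesssim1.\tag{7}$$

The heat kernel enters through the next result, which is [4, Theorem 3.4 and Lemma 3.19]. See also [10, Theorem 3.1] and [6, Remark 2].

**Proposition 1** *(i) Let $\theta\in C^\infty([0,\infty))$ be supported in $[0,R]$ and constant near $0$. For $0<\delta\le1$, the operator $\theta(\delta\sqrt{\mathcal D})$ has a symmetric kernel $\Theta_\delta$ with $|\Theta_\delta(x,y)|\le CE_\delta(x,y)$ and*
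$$|\Theta_\delta(x,y)-\Theta_\delta(x',y)|\le C(\rho(x,x')/\delta)^{\alpha_H}E_\delta(x,y)\quad\text{if }\rho(x,x')\le\delta.$$
*The constant depends on $\theta$ only through $R$ and bounds for $\theta$ and finitely many of its derivatives.*

*(ii) There are $\tilde b>1$ and $\delta_0>0$ such that, for $0<\delta\le\delta_0$ and $x\in M$,*
$$\sum_{1\le\delta\sqrt{\lambda_j}\le\tilde b}\varphi_j(x)^2\gtrsim V(x,\delta)^{-1}.$$

We may assume $\delta_0\le1/(2b)$.

### 2.2 The reproducing kernel

Fix a smooth $\phi$ with $0\le\phi\le1$, $\phi=1$ on $[0,1]$ and $\phi=0$ on $[b,\infty)$. As in [6, Section 3], set
$$k(u):=\big(u^{2\sigma}+(b^{2\sigma}-u^{2\sigma})\phi(u)^2\big)^{-1}.$$
This function is smooth, positive and constant on $[0,1]$. It satisfies $k(u)\le u^{-2\sigma}$, with equality for $u\ge b$. The norm of $\mathcal H$ and the kernels are
$$\|f\|_{\mathcal H}^2=\sum_j\frac{(f,\varphi_j)_{L^2}^2}{k(\sqrt{\lambda_j})},\qquad K^L(x,y)=\sum_j\phi(b^{-L}\sqrt{\lambda_j})k(\sqrt{\lambda_j})\varphi_j(x)\varphi_j(y).\tag{8}$$
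Here $L\in\{1,2,\dots,\infty\}$ and $K=K^\infty$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $\mathcal H$, and $K_x:=K(\cdot,x)$.

The tail $D^L:=K-K^L$ is positive semidefinite. It equals $\sum_{\ell>L}b^{-2\sigma\ell}\Theta_{b^{-\ell}}$ for $\theta(u)=u^{-2\sigma}(\phi(u)-\phi(bu))$. Proposition 1, (5) and (6) give
$$|D^L(x,y)|\lesssim b^{-2\sigma L}E_{b^{-L}}(x,y)\lesssim b^{-2\nu L}.\tag{9}$$
In particular $K$ is bounded and continuous, and $\mathcal H$ embeds into the space $C_b(M)$ of bounded continuous functions.

Let $\mathcal M$ be the space of finitely supported signed measures $\zeta=\sum_i\zeta_i\delta_{y_i}$, with total variation $|\zeta|_1$. A vector $\mathbf c\in\mathbb R^N$ is identified with $\sum_nc_n\delta_{x_n}$. For a kernel $G$ we write $G_X$ for its matrix on $X$, and
$$G\zeta:=\sum_i\zeta_iG(\cdot,y_i),\qquad G[\zeta]:=\zeta(G\zeta).$$
By (8), $\|K\zeta\|_{\mathcal H}^2=K[\zeta]$ and $\|K^L\zeta\|_{\mathcal H}^2\le K^L[\zeta]\le K[\zeta]$.

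### 2.3 Point sets

Let $N\ge2$, $h:=\sup_x\min_n\rho(x,x_n)$ and $q:=\min_{m\ne n}\rho(x_m,x_n)$. A Borel function $\widetilde K$ satisfying (1) is called an *$\varepsilon$-approximation* of $K^L$. It need not be symmetric.

**Definition 1** The pair $(M,X)$ is *regular*, with constant $C_0$, if $V(x,r)\le C_0r^d$ for all $x$ and $r$, and $h\le\min\{1,C_0q\}$.

In the regular case, a comparison of volumes gives $N\asymp h^{-d}$ and
$$\#(X\cap B(x,R))\lesssim(R/h)^d\quad(R\ge h),\qquad\#(X\cap B(x,3r))\gtrsim(r/h)^d\quad(h\le r\le1).\tag{10}$$
Suppose a measure $\omega$ satisfies $\omega(B(x,R))\lesssim R^d$ for all $x$ and all $R\ge r$. Summation over dyadic annuli shows that, for fixed $s>d$,
$$\int(1+\rho(x,y)/\delta)^{-s}\,d\omega(y)\lesssim\max\{\delta,r\}^d\qquad(\delta>0).\tag{11}$$
In the regular case this applies to $\mu$ with any $r>0$, and to $\mu_X:=h^d\sum_n\delta_{x_n}$ with any $r\ge h$.

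## 3 Sampling inequalities

The following inequality has the exponent that is anticipated in [6, footnote 1].

**Theorem 1** *Let $r>0$, and let $\pi:M\to M$ be a Borel map with $\rho(x,\pi(x))\le r$ for all $x$. For $1\le p\le\infty$ and $f\in\mathcal H$,*
$$\|f\|_p\lesssim r^{\sigma_p}\|f\|_{\mathcal H}+\|f\circ\pi\|_p .$$

*Proof* Let $\delta:=Ar$, with a constant $A\ge1$ chosen below. If $\delta>1$, the embedding into $C_b(M)$ suffices. Otherwise write $f=\sum_{i\ge0}f_i$, where $f_0$ collects the eigenfunctions with $\delta\sqrt{\lambda_j}\le1$, and $f_i$ those with $2^{i-1}<\delta\sqrt{\lambda_j}\le2^i$. Then $f_i=\phi(2^{-i}\delta\sqrt{\mathcal D})f_i$.

Proposition 1 gives
$$|f_0(x)-f_0(\pi(x))|\lesssim A^{-\alpha_H}\int E_\delta(x,y)|f_0(y)|\,d\mu(y).$$
By (6) and Schur's test we can fix $A$ so that $\|f_0-f_0\circ\pi\|_p\le\frac12\|f_0\|_p$. Hence $\|f_0\|_p\le2\|f_0\circ\pi\|_p$.

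For $i\ge1$ we have $\|f_i\|_2\lesssim(2^{-i}\delta)^\sigma\|f\|_{\mathcal H}$. Proposition 1, the Cauchy–Schwarz inequality and (6) yield
$$|f_i(\pi(x))|^2\lesssim\int E_{2^{-i}\delta}(\pi(x),y)f_i(y)^2\,d\mu(y)\lesssim2^{id}\int E_\delta(x,y)f_i(y)^2\,d\mu(y).$$
Thus $\|f_i\circ\pi\|_p\lesssim2^{-i\nu}\delta^{\sigma_p}\|f\|_{\mathcal H}$ for $p=2$ and $p=\infty$. Hölder's inequality extends this to all $p$. The same bound holds with the identity in place of $\pi$. After summation, $u:=f-f_0$ satisfies $\|u\|_p+\|u\circ\pi\|_p\lesssim\delta^{\sigma_p}\|f\|_{\mathcal H}$. The claim follows from
$$\|f\|_p\le\|u\|_p+2\|u\circ\pi\|_p+2\|f\circ\pi\|_p.\qquad\square$$

For $\alpha>0$ we equip $\mathcal H$ with a second inner product,
$$\langle f,g\rangle_{(\alpha)}:=\langle f,g\rangle+\alpha^{-1}f_X^Tg_X.$$

**Corollary 1** *For every $X$, $1\le p\le\infty$ and $f\in\mathcal H$,*
$$\|f\|_p\lesssim h^{\sigma_p}\|f\|_{\mathcal H}+|f_X|_\infty.\tag{12}$$
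*If $(M,X)$ is regular, $h\le r\le1$ and $0<\alpha\le r^{2\sigma}h^{-d}$, then*
$$\|f\|_2\lesssim r^\sigma\|f\|_{(\alpha)},\qquad\|f\|_\infty\lesssim r^\nu\|f\|_{(\alpha)}.\tag{13}$$

*Proof* Ties are broken by the smallest index. Let $\pi(x)$ be a nearest point of $X$. This gives (12). In the regular case $\|f\circ\pi\|_2^2\lesssim h^d|f_X|_2^2\le r^{2\sigma}\alpha^{-1}|f_X|_2^2$, which gives the first part of (13). For the second part let $\pi(x)$ minimize $|f|$ over $X\cap B(x,3r)$. By (10),
$$|f(\pi(x))|^2\lesssim(h/r)^d|f_X|_2^2\le r^{2\nu}\alpha^{-1}|f_X|_2^2.\qquad\square$$

## 4 Stability and truncation of the kernel

### 4.1 Stability of exact smoothing

For $\alpha>0$ define operators on $\mathcal H$ by
$$Sf:=K(K_X+\alpha I)^{-1}f_X,\qquad Q:=I-S.$$
Since $\langle Sf,g\rangle=g_X^T(K_X+\alpha I)^{-1}f_X$, the operator $S$ is self-adjoint and nonnegative. Moreover $(Qf)_X=\alpha(K_X+\alpha I)^{-1}f_X$. It follows that
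$$\langle Qf,g\rangle_{(\alpha)}=\langle f,g\rangle,\qquad\|Qf\|_{(\alpha)}^2=\langle f,Qf\rangle\le\|f\|_{\mathcal H}^2.\tag{14}$$
In particular $Q$ is injective, and $G_x:=QK_x$ is the reproducing kernel for $\langle\cdot,\cdot\rangle_{(\alpha)}$. The smoothing weights at $x$ are
$$\mathbf a(x):=(K_X+\alpha I)^{-1}(K_x)_X=\alpha^{-1}(G_x)_X.$$

We shall often assume that
$$(M,X)\text{ is regular},\qquad h\le r\le1,\qquad\alpha=r^{2\sigma}h^{-d}.\tag{15}$$
Minimizing a quadratic function and applying (13) to $G_x$, we then obtain
$$\min_{\mathbf z\in\mathbb R^N}\big(K[\delta_x-\mathbf z]+\alpha|\mathbf z|_2^2\big)=G_x(x)=\|G_x\|_{(\alpha)}^2\lesssim r^{2\nu}.\tag{16}$$

**Proposition 2** *Under (15), $\Lambda:=\sup_x|\mathbf a(x)|_1\lesssim1$.*

*Proof* *Step 1: reduction to $L^2$.* Let $t(u):=(1+r^{2\sigma}/k(u))^{-1/2}$ and $T:=t(\sqrt{\mathcal D})$. This is a bijection from $L^2(\mu)$ onto $\mathcal H$ with
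$$\|g\|_2^2=\|Tg\|_2^2+r^{2\sigma}\|Tg\|_{\mathcal H}^2.$$
Write $T_\omega$ for $T$ regarded as a map into $L^2(\omega)$, and set
$$A:=I-T_\mu^*T_\mu+T_{\mu_X}^*T_{\mu_X}.$$
Then $(Ag,g')_{L^2}=r^{2\sigma}\langle Tg,Tg'\rangle_{(\alpha)}$. By (13), $\|g\|_2^2\lesssim(Ag,g)_{L^2}$, so $\|A^{-1}\|\lesssim1$.

*Step 2: localization of $T$.* Put $\phi_0:=\phi$ and $\phi_\ell(u):=\phi(u)-\phi(bu)$ for $\ell\ge1$. With $s_\ell:=rb^\ell$ we have
$$t(u)=\phi(ru)+\sum_{\ell\ge0}\theta_\ell(b^{-\ell}u),\qquad\theta_\ell(u):=\Big(\big(1+s_\ell^{2\sigma}m_\ell(u)\big)^{-1/2}-\phi(s_\ell u)\Big)\phi_\ell(u),$$
where $m_\ell(u):=b^{-2\sigma\ell}/k(b^\ell u)$. The functions $m_\ell$ are smooth and positive, and for $\ell\ge2$ they equal $u^{2\sigma}$ on the support of $\phi_\ell$. Each $\theta_\ell$ is supported in $[0,b]$ and is constant near $0$.

On the support of $\phi_\ell$ we have $\phi(s_\ell u)=1$ if $s_\ell\le1/b$, and $\phi(s_\ell u)=0$ if $s_\ell\ge b^2$. Hence $\theta_\ell$ and each of its derivatives are $O(\min\{s_\ell^{2\sigma},s_\ell^{-\sigma}\})$, uniformly in $\ell$ and $r$.

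Let $T(x,y)$ be the sum of the kernels belonging to this decomposition, and put $F_\delta:=\delta^{-d}(1+\rho/\delta)^{-d-1}$. We apply Proposition 1 to each term and use $(1+\rho/r)^\sigma\le\max\{1,s_\ell^{-\sigma}\}(1+b^\ell\rho)^\sigma$. This gives
$$T^\#(x,y):=|T(x,y)|\Big(1+\frac{\rho(x,y)}r\Big)^\sigma\lesssim F_r(x,y)+\sum_{\ell\ge0}\min\{s_\ell^\sigma,s_\ell^{-\sigma}\}F_{b^{-\ell}}(x,y).$$

Fix $x_0\in M$, and let $\omega$ be one of $\mu$, $\mu_X$ and $r^d\delta_{x_0}$. By (11) and Schur's test, the kernel $F_\delta$ defines an operator $L^2(\mu)\to L^2(\omega)$ of norm $\lesssim\max\{1,r/\delta\}^{d/2}$. Consequently
$$\|T^\#\|_{L^2(\mu)\to L^2(\omega)}\lesssim1+\sum_{\ell\ge0}\min\{s_\ell^\sigma,s_\ell^{-\nu}\}\lesssim1.\tag{17}$$
The third choice of $\omega$ shows that the series for $T(x_0,\cdot)$ converges in $L^2(\mu)$ and that $\|T^\#(x_0,\cdot)\|_2\lesssim r^{-d/2}$. The corresponding series for $Tg$ converges in $\mathcal H$. Therefore $Tg(x)=\int T(x,y)g(y)\,d\mu(y)$ at every point $x$.

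*Step 3: conjugation.* For $0<\eta\le1$ let $W$ denote multiplication by the bounded function $W(y):=(1+\eta\rho(x_0,y)/r)^\sigma$. For all $x,y$,
$$\Big|\frac{W(x)}{W(y)}-1\Big|\le\Big(1+\frac{\eta\rho(x,y)}r\Big)^\sigma-1\le\eta^{\min\{1,\sigma\}}\Big(1+\frac{\rho(x,y)}r\Big)^\sigma.$$
By (17), $\|T_\omega\|\lesssim1$ and $\|W^{\pm1}T_\omega W^{\mp1}-T_\omega\|\lesssim\eta^{\min\{1,\sigma\}}$. Since
$$WT_\omega^*T_\omega W^{-1}=(W^{-1}T_\omega W)^*(WT_\omega W^{-1}),$$
we obtain $\|WAW^{-1}-A\|\lesssim\eta^{\min\{1,\sigma\}}$. By Step 1 and a Neumann series, we can fix a constant $\eta$ such that $\|WA^{-1}W^{-1}\|\lesssim1$.

Write $G_{x_0}=Tg$. The reproducing property reads $(Ag,g')_{L^2}=r^{2\sigma}Tg'(x_0)$ for all $g'$, that is, $Ag=r^{2\sigma}T(x_0,\cdot)$. Hence
$$\|WG_{x_0}\|_{L^2(\mu_X)}\lesssim\|Wg\|_2\lesssim r^{2\sigma}\|T^\#(x_0,\cdot)\|_2\lesssim r^{2\sigma-d/2}.$$
Since $2\sigma>d$, (11) gives $\|1/W\|_{L^2(\mu_X)}\lesssim r^{d/2}$. By the Cauchy–Schwarz inequality,
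$$|\mathbf a(x_0)|_1=r^{-2\sigma}\|G_{x_0}\|_{L^1(\mu_X)}\lesssim1.\qquad\square$$

### 4.2 Truncation

Put $\mathbf k^L_x:=(K^L(x,x_n))_n$ and $\mathbf a^L(x):=(K^L_X+\alpha I)^{-1}\mathbf k^L_x$. Part (i) below is a form of [6, Lemma 9]. We include a short proof by the diagonal dominance argument of [6, Lemma 7].

**Lemma 1** *There is a constant $c_0\in(0,1]$ with the following properties.*

*(i) If $b^{-L}\le c_0q$, then $K[\mathbf c]\lesssim K^L[\mathbf c]$ for all $\mathbf c\in\mathbb R^N$.*

*(ii) If (15) holds and $b^{-L}\le c_0r$, then $D^L[\mathbf c]\le\alpha|\mathbf c|_2^2$ for all $\mathbf c\in\mathbb R^N$, and $\sup_x|\mathbf a^L(x)|_1\lesssim1$.*

*Proof* We may assume $L<\infty$. Let $\delta:=b^{-L}$.

(i) Put $V_n:=V(x_n,\delta)$. By (5) and (7),
$$\sum_{m\ne n}(V_nV_m)^{1/2}E_\delta(x_n,x_m)\lesssim(\delta/q)^\nu\le c_0^\nu.$$
Together with (9) and Gershgorin's theorem, this gives $D^L[\mathbf c]\lesssim\delta^{2\sigma}\sum_nc_n^2/V_n$.

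Let $\Phi_\delta$ be the kernel of $\phi(\delta\sqrt{\mathcal D})$. For small $c_0$ we have $\tilde b\delta\le\delta_0$, and Proposition 1(ii) at scale $\tilde b\delta$ gives $\Phi_\delta(x_n,x_n)\gtrsim1/V_n$. After decreasing $c_0$, Gershgorin's theorem gives $\Phi_\delta[\mathbf c]\gtrsim\sum_nc_n^2/V_n$. Since $k\gtrsim\delta^{2\sigma}$ on $[0,b/\delta]$, we conclude that
$$K^L[\mathbf c]\gtrsim\delta^{2\sigma}\Phi_\delta[\mathbf c]\gtrsim D^L[\mathbf c].$$

(ii) By (9) and (11),
$$\Delta:=\sup_x\sum_n|D^L(x,x_n)|\lesssim\delta^{2\nu}(r/h)^d\le c_0^{2\nu}\alpha.$$
By Proposition 2 we can choose $c_0$ so that $\Delta\le\alpha/(2+2\Lambda)$. This proves the first claim.

The $n$-th column of $I-\alpha(K_X+\alpha I)^{-1}$ is $\mathbf a(x_n)$. So $(K_X+\alpha I)^{-1}$ has norm at most $(1+\Lambda)/\alpha$ on $\ell^1$. From
$$(K_X+\alpha I)\big(\mathbf a^L(x)-\mathbf a(x)\big)=D^L_X\mathbf a^L(x)-\big(D^L(x,x_n)\big)_n$$
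we obtain $|\mathbf a^L(x)|_1\le\Lambda+\frac12(|\mathbf a^L(x)|_1+1)$. Thus $|\mathbf a^L(x)|_1\le2\Lambda+1$. $\square$

## 5 Regularized reconstruction

In this section $\widetilde K$ is an $\varepsilon$-approximation of $K^L$, and $R_\varepsilon:=\widetilde K_X-K^L_X$.

### 5.1 Spline smoothing

**Theorem 2** *Let $\alpha>N\varepsilon$ and $f\in\mathcal H$. Then (2) is uniquely solvable. If $b^{-L}\le c_0q$, then*
$$\|f-g_\alpha\|_\infty\lesssim\frac{h^\nu+\sqrt\alpha}{1-N\varepsilon/\alpha}\,\|f\|_{\mathcal H}.$$
*If (15) holds, $b^{-L}\le c_0r$ and $\alpha\ge2N\varepsilon$, then $\|f-g_\alpha\|_\infty\lesssim r^\nu\|f\|_{\mathcal H}$.*

*Proof* The spectral norm of $R_\varepsilon$ is at most $N\varepsilon<\alpha$, which gives solvability. Let $F^2:=K^L[\mathbf c]+\alpha|\mathbf c|_2^2$. In both cases Lemma 1 gives $K[\mathbf c]\lesssim F^2$. Multiplying the system in (2) by $\mathbf c^T$, we find
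$$(1-N\varepsilon/\alpha)F^2\le\mathbf c^Tf_X\le K[\mathbf c]^{1/2}\|f\|_{\mathcal H}\lesssim F\|f\|_{\mathcal H}.$$
Thus $F\lesssim\|f\|_{\mathcal H}/(1-N\varepsilon/\alpha)$.

The function $g:=K^L\mathbf c$ satisfies $\|g\|_{\mathcal H}\le F$ and
$$|(f-g)_X|_2=|\alpha\mathbf c+R_\varepsilon\mathbf c|_2\le2\sqrt\alpha F,\qquad\|g-g_\alpha\|_\infty\le\varepsilon\sqrt N|\mathbf c|_2\le\sqrt\varepsilon F.$$
For the first claim, apply (12) to $f-g$ and use $\varepsilon\le\alpha$. For the second, apply (13) and use $\varepsilon\le\alpha/N\lesssim r^{2\sigma}$. $\square$

For positive semidefinite matrices the restriction $\alpha>N\varepsilon$ can be removed. We control the weights only crudely, in $\ell^1$, and then use that they minimize a perturbed power function.

**Theorem 3** *Assume (15) and $b^{-L}\le c_0r$, and let $\widetilde K_X$ be symmetric and positive semidefinite. For every $\varepsilon\ge0$ and $f\in\mathcal H$,*
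$$\|f-g_\alpha\|_\infty\lesssim\big(r^\nu+\varepsilon^{3/2}r^{-2\sigma}\big)\|f\|_{\mathcal H}.$$

*Proof* Fix $x$, write $\mathbf a^L:=\mathbf a^L(x)$, and set
$$\tilde{\mathbf k}:=(\widetilde K(x,x_n))_n,\qquad\tilde{\mathbf a}:=(\widetilde K_X+\alpha I)^{-1}\tilde{\mathbf k}.$$
Then $g_\alpha(x)=\tilde{\mathbf a}^Tf_X$, and hence $|f(x)-g_\alpha(x)|^2\le K[\delta_x-\tilde{\mathbf a}]\,\|f\|_{\mathcal H}^2$.

We have
$$(\widetilde K_X+\alpha I)(\tilde{\mathbf a}-\mathbf a^L)=\tilde{\mathbf k}-\mathbf k^L_x-R_\varepsilon\mathbf a^L.$$
By Lemma 1(ii), all entries on the right are $O(\varepsilon)$. The inverse of the matrix on the left has spectral norm at most $1/\alpha$. Therefore
$$|\tilde{\mathbf a}|_1\le|\mathbf a^L|_1+\sqrt N\,|\tilde{\mathbf a}-\mathbf a^L|_2\lesssim1+N\varepsilon/\alpha\lesssim1+\varepsilon r^{-2\sigma}.$$

Consider the quadratic functions
$$P(\mathbf z):=K^L[\delta_x-\mathbf z]+\alpha|\mathbf z|_2^2,\qquad\widetilde P(\mathbf z):=K^L(x,x)-2\mathbf z^T\tilde{\mathbf k}+\mathbf z^T(\widetilde K_X+\alpha I)\mathbf z.$$
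Their minimizers are $\mathbf a^L$ and $\tilde{\mathbf a}$, and $|P(\mathbf z)-\widetilde P(\mathbf z)|\le\varepsilon(1+|\mathbf z|_1)^2$. By (16) and $K^L[\cdot]\le K[\cdot]$, we have $P(\mathbf a^L)\lesssim r^{2\nu}$. Using $\widetilde P(\tilde{\mathbf a})\le\widetilde P(\mathbf a^L)$, we get
$$P(\tilde{\mathbf a})\le P(\mathbf a^L)+\varepsilon(1+|\mathbf a^L|_1)^2+\varepsilon(1+|\tilde{\mathbf a}|_1)^2\lesssim r^{2\nu}+\varepsilon+\varepsilon^3r^{-4\sigma}.$$
The middle term can be dropped, since $\varepsilon\le\max\{r^{2\sigma},\varepsilon^3r^{-4\sigma}\}$. Finally, by (9) and Lemma 1(ii),
$$K[\delta_x-\tilde{\mathbf a}]\le K^L[\delta_x-\tilde{\mathbf a}]+2D^L(x,x)+2D^L[\tilde{\mathbf a}]\lesssim P(\tilde{\mathbf a})+r^{2\nu}.\qquad\square$$

### 5.2 Reconstruction by linear programming

For $f\in C_b(M)$ and $t>0$ define
$$\mathcal K(f,t):=\inf_{\zeta\in\mathcal M}\big(\|f-K\zeta\|_\infty+t|\zeta|_1\big).$$
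The support of $\zeta$ is arbitrary here, so this quantity does not depend on $X$. The next theorem also allows noisy data.

**Theorem 4** *Let $X$ be arbitrary, and let $\beta>0$ satisfy $\beta\ge\max\{2\varepsilon,b^{-2\nu L}\}$. Let $\hat g_\beta$ be given by any solution of (4) with data $\mathbf y=f_X+\mathbf e$.*

*(i) For $f\in\mathcal H$ and $1\le p\le\infty$,*
$$\|f-\hat g_\beta\|_p\lesssim\big(h^{\sigma_p}+\sqrt\beta\big)\big(\|f\|_{\mathcal H}+\beta^{-1/2}|\mathbf e|_\infty\big).$$

*(ii) If in addition $\beta\ge h^{2\nu}$, then for every $f\in C_b(M)$,*
$$\|f-\hat g_\beta\|_\infty\lesssim\mathcal K(f,\beta)+|\mathbf e|_\infty.$$

*Proof* Let $J(\mathbf c):=|\mathbf y-K^L_X\mathbf c|_\infty+\beta|\mathbf c|_1$. The objective in (4) differs from $J(\mathbf c)$ by at most $\varepsilon|\mathbf c|_1\le J(\mathbf c)/2$. Hence $J(\hat{\mathbf c})\le3\min J$. By linear programming duality,
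$$\min J=\max\{\mathbf z^T\mathbf y:\ |\mathbf z|_1\le1,\ |K^L_X\mathbf z|_\infty\le\beta\}.$$
Let $\mathbf z$ be a maximizer and put $g:=K\hat{\mathbf c}$. By (9) we have $|D^L|\lesssim\beta$ pointwise. Therefore
$$|K_X\mathbf z|_\infty\lesssim\beta,\qquad|\mathbf y-g_X|_\infty+\beta|\hat{\mathbf c}|_1+\|g-\hat g_\beta\|_\infty\lesssim\mathbf z^T\mathbf y.\tag{18}$$

(i) Put $F:=\|f\|_{\mathcal H}+\beta^{-1/2}|\mathbf e|_\infty$. Since $K[\mathbf z]\le|\mathbf z|_1|K_X\mathbf z|_\infty\lesssim\beta$, we have $\mathbf z^T\mathbf y\lesssim\sqrt\beta F$. By (18),
$$|(f-g)_X|_\infty+\|g-\hat g_\beta\|_\infty\lesssim\sqrt\beta F,\qquad|\hat{\mathbf c}|_1\lesssim F/\sqrt\beta.$$
These bounds also control the norm of $g$, because
$$\|g\|_{\mathcal H}^2=\langle g,f\rangle+\hat{\mathbf c}^T(g-f)_X\le F\|g\|_{\mathcal H}+CF^2.$$
Thus $\|f-g\|_{\mathcal H}\lesssim F$, and (12) applied to $f-g$ proves (i).

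(ii) For $\zeta\in\mathcal M$ we have $\|K\zeta\|_{\mathcal H}^2\le|\zeta|_1\|K\zeta\|_\infty$. We insert this into (12) with $p=\infty$, use $h^\nu\le\sqrt\beta$, and absorb the factor $\|K\zeta\|_\infty^{1/2}$ by Young's inequality. This gives
$$\|K\zeta\|_\infty\lesssim|(K\zeta)_X|_\infty+\beta|\zeta|_1.\tag{19}$$
In particular $\|K\mathbf z\|_\infty\lesssim\beta$.

Now fix $\zeta\in\mathcal M$ and put $m:=\|f-K\zeta\|_\infty+\beta|\zeta|_1+|\mathbf e|_\infty$. Then
$$\mathbf z^T\mathbf y=\mathbf z^T\big(\mathbf y-(K\zeta)_X\big)+\zeta(K\mathbf z)\lesssim m.$$
By (18), and (19) applied to $\zeta-\hat{\mathbf c}$, we get $\|K\zeta-g\|_\infty+\|g-\hat g_\beta\|_\infty\lesssim m$. Hence $\|f-\hat g_\beta\|_\infty\lesssim m$, and we take the infimum over $\zeta$. $\square$

## 6 Sharpness of the estimates

### 6.1 Test functions

Fix a smooth $\psi\ge0$ with support in $[1/2,2\tilde b]$ and $\psi=1$ on $[1,\tilde b]$. For $0<\delta\le\delta_0$ let $\Psi_\delta$ be the kernel of $\psi(\delta\sqrt{\mathcal D})$, and let $\Xi$ be a maximal $\delta$-separated set. It is finite by (5). Define
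$$z_\xi:=\delta^\sigma V(\xi,\delta)\Psi_\delta(\cdot,\xi)\qquad(\xi\in\Xi).$$

**Lemma 2** *(i) We have $\|z_\xi\|_{\mathcal H}^2\asymp V(\xi,\delta)$ and $\sum_\xi\|z_\xi\|_{\mathcal H}^2\gtrsim1$. Every signed sum $v=\sum_\xi\pm z_\xi$ satisfies*
$$\|v\|_\infty\lesssim\delta^\sigma,\qquad|\langle v,g\rangle|\lesssim\delta^{-\sigma}\|g\|_1\quad(g\in\mathcal H),\qquad\|v\|_{\mathcal H}\lesssim1.\tag{20}$$
*There is a function $v_\delta$ with $\|v_\delta\|_{\mathcal H}=1$ that satisfies (20).*

*(ii) In the regular case, $\|\sum_\xi t_\xi z_\xi\|_{\mathcal H}^2\lesssim\delta^d\sum_\xi t_\xi^2$. Moreover, $\hat z_\xi:=z_\xi/\|z_\xi\|_{\mathcal H}$ satisfies*
$$|\hat z_\xi|\lesssim\delta^\nu(1+\rho(\cdot,\xi)/\delta)^{-\tau},\qquad|\langle\hat z_\xi,g\rangle|\lesssim\delta^{-\sigma_p}\|g\|_p\quad(g\in\mathcal H,\ 2\le p\le\infty).\tag{21}$$

*Proof* Let $\theta(u):=u^{2\sigma}\psi(u)$ and $w_\xi:=\delta^{-\sigma}V(\xi,\delta)\Theta_\delta(\cdot,\xi)$. On the support of $\psi(\delta\,\cdot)$ we have $k(u)=u^{-2\sigma}$. Hence, by (8) and Proposition 1(i),
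$$\langle z_\xi,g\rangle=\int w_\xi g\,d\mu,\qquad\delta^{-\sigma}|z_\xi|+\delta^\sigma|w_\xi|\lesssim(1+\rho(\cdot,\xi)/\delta)^{-\tau}.\tag{22}$$
Together with (6) and (7), this proves $\|z_\xi\|_{\mathcal H}^2\lesssim V(\xi,\delta)$ and (20). Proposition 1(ii) gives
$$\|z_\xi\|_{\mathcal H}^2=V(\xi,\delta)^2\sum_j(\delta\sqrt{\lambda_j})^{2\sigma}\psi(\delta\sqrt{\lambda_j})^2\varphi_j(\xi)^2\gtrsim V(\xi,\delta).$$
The balls $B(\xi,\delta)$ cover $M$, so $\sum_\xi\|z_\xi\|_{\mathcal H}^2\gtrsim1$. This sum is the average of $\|v\|_{\mathcal H}^2$ over all signs. We obtain $v_\delta$ by normalizing a signed sum of maximal norm.

In the regular case $V(\xi,\delta)\asymp\delta^d$, and (21) follows from (22) and Hölder's inequality. Finally, (22), the Cauchy–Schwarz inequality, (7) and (6) give
$$\Big\|\sum_\xi t_\xi z_\xi\Big\|_{\mathcal H}^2\lesssim\int\Big(\sum_\xi|t_\xi|(1+\rho(\cdot,\xi)/\delta)^{-\tau}\Big)^2d\mu\lesssim\delta^d\sum_\xi t_\xi^2.\qquad\square$$

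**Lemma 3** *Let $(M,X)$ be regular.*

*(i) For $1\le p\le\infty$ there is $f$ with $\|f\|_{\mathcal H}\le1$, $f_X=0$ and $\|f\|_p\gtrsim h^{\sigma_p}$.*

*(ii) Let $\alpha>0$ and $r:=\min\{1,\max\{h,(\alpha h^d)^{1/(2\sigma)}\}\}$. There is $z$ with $\|z\|_{\mathcal H}\le1$ and $\|z\|_\infty\lesssim r^\nu\lesssim\|Qz\|_\infty$.*

*Proof* (i) Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto the span of the $K_{x_n}$. Functions in the range of $I-\Pi$ vanish on $X$. Take $\delta=\eta h$ with $\eta\le\delta_0$.

The map $(t_\xi)\mapsto\Pi\sum_\xi t_\xi z_\xi$ has rank at most $N$ and squared norm $\lesssim\delta^d$. Its squared Hilbert–Schmidt norm is therefore
$$\sum_\xi\|\Pi z_\xi\|_{\mathcal H}^2\lesssim N\delta^d\lesssim\eta^d.$$
For a small constant $\eta$ it follows that $\sum_\xi\|(I-\Pi)z_\xi\|_{\mathcal H}^2\ge\frac12\sum_\xi\|z_\xi\|_{\mathcal H}^2$.

Hence some $f=(I-\Pi)\hat z_\xi$ has $\langle\hat z_\xi,f\rangle\ge\frac12$, and (21) settles the case $p\ge2$. Likewise, some signed sum $v$ has $\langle v,(I-\Pi)v\rangle\gtrsim1$. By (20), a fixed multiple of $(I-\Pi)v$ settles the case $p<2$.

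(ii) If $r=h$, take the function from (i) with $p=\infty$. It is fixed by $Q$, and (12) gives the upper bound. If $r>h$, then $\alpha\ge r^{2\sigma}h^{-d}$. Take $z=\hat z_\xi$ at scale $\delta=\eta r$. By (21) and (11),
$$\langle z,Sz\rangle\le\alpha^{-1}|z_X|_2^2\lesssim\alpha^{-1}\delta^{2\nu}(r/h)^d\le\eta^{2\nu}.$$
For a small constant $\eta$ we get $\langle z,Qz\rangle\ge\frac12$. Both claims now follow from (21). $\square$

### 6.2 Lower bounds for all reconstructions from the trial space

The next result does not require regularity. It holds for any number and position of the centers.

**Theorem 5** *Let $0<\varepsilon\le1$. Call a kernel $\widetilde K$ on $M\times M$ admissible if it is continuous, symmetric and positive semidefinite, and $|\widetilde K-K|\le\varepsilon$.*

*(i) There are an admissible $\widetilde K$ and a function $f$ with $\|f\|_{\mathcal H}=1$ such that $\|f-\widetilde K\zeta\|_1\gtrsim\sqrt\varepsilon$ for all $\zeta\in\mathcal M$.*

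*(ii) For every $f\in C_b(M)$ there is an admissible $\widetilde K$ such that $\|f-\widetilde K\zeta\|_\infty\ge\frac1{60}\mathcal K(f,\varepsilon)$ for all $\zeta\in\mathcal M$.*

*Proof* (i) Let $s:=(\eta\varepsilon)^{1/(2\sigma)}$, $f:=v_s$ and $\widetilde K(x,y):=K(x,y)-f(x)f(y)$. This is the reproducing kernel of the orthogonal complement of $f$ in $\mathcal H$. For a small constant $\eta$ we have $s\le\delta_0$, and $\widetilde K$ is admissible by (20). Again by (20),
$$1=\langle f,f-\widetilde K\zeta\rangle\lesssim s^{-\sigma}\|f-\widetilde K\zeta\|_1.$$

(ii) Let $t:=\varepsilon/10$. Since $\mathcal K(f,t)\ge\mathcal K(f,\varepsilon)/10$, we may assume $\mathcal K(f,t)>0$. The function $\mathcal K(\cdot,t)$ is a seminorm on $C_b(M)$. By the Hahn–Banach theorem there is a linear functional $\ell_0$ with $\ell_0(f)=\mathcal K(f,t)$ and $|\ell_0(g)|\le\mathcal K(g,t)$ for all $g$. In particular $\|\ell_0\|\le1$, and $|\ell_0(K_y)|\le t$ for all $y$.

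Since $M$ has no isolated points, there are $\xi\ne\xi'$ with $\|K_\xi-K_{\xi'}\|_\infty\le t$ and $|f(\xi)-f(\xi')|\le\ell_0(f)/2$. The functional $\ell:=\ell_0+\delta_\xi-\delta_{\xi'}$ satisfies
$$\|\ell\|\le3,\qquad|\ell(K_y)|\le2t,\qquad\ell(f)\ge\mathcal K(f,t)/2.$$
Choose a continuous $u_0$ with $|u_0|\le1$, $u_0(\xi)=1$ and $u_0(\xi')=-1$. Then $\ell(u_0)\ge1$, so $u:=u_0/\ell(u_0)$ satisfies $|u|\le1$ and $\ell(u)=1$.

Let $v\in\mathcal H$ represent the restriction of $\ell$ to $\mathcal H$. Then $v(y)=\ell(K_y)$, so $\|v\|_\infty\le2t$ and $\|v\|_{\mathcal H}^2=\ell(v)\le6t$. Define
$$\begin{aligned}\widetilde K(x,y)&:=\langle K_x-u(x)v,\ K_y-u(y)v\rangle\\&=K(x,y)-v(x)u(y)-u(x)v(y)+\|v\|_{\mathcal H}^2u(x)u(y).\end{aligned}$$
We have $|\widetilde K-K|\le10t$, so this kernel is admissible. Moreover $\ell(\widetilde K(\cdot,y))=0$ for all $y$. Hence
$$3\|f-\widetilde K\zeta\|_\infty\ge\ell(f)\ge\mathcal K(f,\varepsilon)/20.\qquad\square$$

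Suppose that $L=\infty$, $h^{2\nu}\le\varepsilon\le1$ and $\beta=2\varepsilon$. By Theorems 4(ii) and 5(ii), for each $f\in C_b(M)$ the largest uniform error of (4) over all $\varepsilon$-approximations has the order $\mathcal K(f,\varepsilon)$. No choice of coefficients guarantees a smaller order, even if $f$ and $K$ are completely known.

### 6.3 The exact orders

Let $L=\infty$. The *worst-case error* of a rule for choosing $\mathbf c\in\mathbb R^N$ is the supremum of $\|f-\widetilde K\mathbf c\|_\infty$ over $\|f\|_{\mathcal H}\le1$ and all $\varepsilon$-approximations $\widetilde K$. Rules may depend on $X$, $\varepsilon$ and $K$. We consider four quantities.

- $e_1$ is the infimum over $\alpha>0$ of the worst-case error of (2). A singular system counts as an infinite error.
- $e_2$ is defined like $e_1$, with $\widetilde K_X$ restricted to be symmetric and positive semidefinite.
- $e_3$ is the infimum of the worst-case error over linear rules $\mathbf c=Bf_X$, where the matrix $B$ may depend on $\widetilde K_X$.
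- $e_4$ is the infimum of the worst-case error over all rules $\mathbf c=\mathbf c(f_X,\widetilde K)$.

**Theorem 6** *Let $(M,X)$ be regular and $0<\varepsilon\le1$. Then*
$$e_i\asymp h^\nu+\varepsilon^{\nu/\kappa_i},\qquad(\kappa_1,\kappa_2,\kappa_3,\kappa_4)=\Big(2\sigma,\ 2\sigma-\frac d3,\ 2\sigma-\frac d2,\ 2\sigma-d\Big).$$
*For $i=1,2,4$, the upper bounds are attained by methods that use no kernel values other than those of $\widetilde K$. They remain valid for $\varepsilon$-approximations of $K^L$ whenever $b^{-L}\le c_0h$.*

*Proof* *Upper bounds.* For $i=1,2,3$ we specify $r$ and set $\alpha=r^{2\sigma}h^{-d}$.

For $i=1$, let $N\le C_1h^{-d}$ and $r:=\max\{h,(2C_1\varepsilon)^{1/\kappa_1}\}$. If $r\le1$, Theorem 2 applies. If $r>1$, then $\varepsilon\gtrsim1$. In that case any sufficiently large $\alpha$ will do, since $g_\alpha\to0$ as $\alpha\to\infty$, uniformly over the unit ball and over $\widetilde K$.

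For $i=2$, let $r:=\max\{h,\varepsilon^{1/\kappa_2}\}$. Then $\varepsilon^{3/2}r^{-2\sigma}\le r^\nu$, and Theorem 3 applies.

For $i=3$, let $r:=\max\{h,\varepsilon^{1/\kappa_3}\}$ and $B:=(K_X+\alpha I)^{-1}$. For $\|f\|_{\mathcal H}\le1$, (14) gives $\alpha|\mathbf c|_2^2\le\|Qf\|_{(\alpha)}^2\le1$. By (13),
$$\|f-\widetilde K\mathbf c\|_\infty\le\|Qf\|_\infty+\varepsilon\sqrt{N/\alpha}\lesssim r^\nu+\varepsilon r^{-\sigma}\lesssim r^\nu.$$

For $i=4$, use Theorem 4(i) with $\beta=\max\{2\varepsilon,h^{2\nu}\}$, and note that $\nu/\kappa_4=1/2$.

*Lower bounds.* The functions $\pm f$ from Lemma 3(i) have the same data, so $e_i\gtrsim h^\nu$ for all $i$. Theorem 5(i) completes the case $i=4$.

*The case $i=3$.* Let $B$ be the matrix that a linear rule selects when $\widetilde K_X=K_X$, and let $e$ be the worst-case error of the rule. Put $Uf:=KBf_X$. Given $f$ and $\mathbf c=Bf_X$, we test with $\widetilde K=K$, and with the two functions that equal $K$ on $X\times X$ and $K(x,x_n)\pm\varepsilon\operatorname{sgn}c_n$ for $x\notin X$. This gives
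$$\|f-Uf\|_\infty\le e\|f\|_{\mathcal H},\qquad\varepsilon|Bf_X|_1\le e\|f\|_{\mathcal H}.$$

Take $\delta:=\delta_0\varepsilon^{1/\kappa_3}$. By (21), $|1-\langle\hat z_\xi,U\hat z_\xi\rangle|\lesssim\delta^{-\nu}e$. So either $e\gtrsim\delta^\nu$, as claimed, or $\langle z_\xi,Uz_\xi\rangle\ge\frac12\|z_\xi\|_{\mathcal H}^2$ for all $\xi$. In the second case, averaging over signs yields a signed sum $v$ with
$$1\lesssim\langle v,Uv\rangle=v_X^TBv_X\le\|v\|_\infty|Bv_X|_1\lesssim\delta^\sigma e/\varepsilon.$$
Since $\kappa_3=\sigma+\nu$, we again obtain $e\gtrsim\varepsilon\delta^{-\sigma}\asymp\delta^\nu$.

*Preparation for $i=1,2$.* Fix $\alpha>0$, and take $r$ and $z$ from Lemma 3(ii). With $\widetilde K=K$ and $f=z$, the error of (2) is $\gtrsim r^\nu$.

Let $s:=(\eta\varepsilon)^{1/(2\sigma)}\le\delta_0$, with a small constant $\eta$. Since $\varepsilon^{\nu/\kappa_2}\le\varepsilon^{\nu/\kappa_1}\asymp s^\nu$, we may assume $r\le c_1s$ for a small constant $c_1\le1$. Then $r<1$, so $\alpha\le r^{2\sigma}h^{-d}$. Put $\gamma:=(r/s)^\sigma$. By (20), (13) and (14),
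$$\langle v_s,Qv_s\rangle\lesssim s^{-\sigma}\|Qv_s\|_2\lesssim\gamma\|Qv_s\|_{(\alpha)}=\gamma\langle v_s,Qv_s\rangle^{1/2}.$$
For small $c_1$ we conclude that
$$\langle v_s,Qv_s\rangle\le C\gamma^2\le\tfrac12.\tag{23}$$

We use perturbations of rank one. Let $\widetilde K(x,y)=K(x,y)-\vartheta v(x)v(y)$, where $v\in\mathcal H$ and $m:=1-\vartheta\langle v,Sv\rangle>0$. By the Sherman–Morrison formula, the system in (2) for $f=v$ has the unique solution $\mathbf c=m^{-1}(K_X+\alpha I)^{-1}v_X$. Hence $g_\alpha=m^{-1}(Sv-(1-m)v)$, that is,
$$v-g_\alpha=\frac{Qv}{1-\vartheta\langle v,Sv\rangle}.\tag{24}$$

*The case $i=1$.* Take $v=v_s$ and let $\vartheta$ increase to $1/\langle v_s,Sv_s\rangle$, which is at most $2$ by (23). The kernel error is $O(s^{2\sigma})=O(\eta\varepsilon)$, so it is at most $\varepsilon$ for small $\eta$. Since $Qv_s\ne0$, the error in (24) is unbounded.

*The case $i=2$.* Take $\vartheta=1$ and
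$$v:=\frac{v_s\pm tz}{\|v_s\pm tz\|_{\mathcal H}},\qquad t:=\tfrac12\min\{\gamma,\ s^\sigma r^{-\nu}\}.$$
The denominator lies in $[\frac12,\frac32]$. Since $\|v\|_{\mathcal H}=1$, the kernel $\widetilde K$ is positive semidefinite and $m=\langle v,Qv\rangle>0$. Moreover $\|v\|_\infty\lesssim s^\sigma+tr^\nu\lesssim s^\sigma$, with constants independent of $\eta$. So $\widetilde K$ is an $\varepsilon$-approximation for small $\eta$.

By (23) and $0\le Q\le I$, we have $\langle v,Qv\rangle\lesssim\gamma^2+t^2\lesssim\gamma^2$. By the triangle inequality, one of the two signs gives $\|Qv\|_\infty\gtrsim t\|Qz\|_\infty\gtrsim tr^\nu$. Thus (24) yields
$$\|v-g_\alpha\|_\infty\gtrsim\frac{tr^\nu}{\gamma^2}\asymp\min\big\{\varepsilon^{1/2}r^{-d/2},\ \varepsilon^{3/2}r^{-2\sigma}\big\}.$$
Let $r_*:=\varepsilon^{1/\kappa_2}\le1$. If $r\le r_*$, the right-hand side is at least $\min\{r_*^{\nu-d/6},r_*^\nu\}=r_*^\nu$. If $r>r_*$, the earlier lower bound $r^\nu$ suffices. $\square$

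**Remark 1** In the regular case, Lemma 3(i) and Theorem 5(i) show that for $L=\infty$ the order $h^{\sigma_p}+\sqrt\varepsilon$ attained by (4) is optimal in every $L^p$. The truncation term $b^{-\nu L}$ is also necessary for $p=\infty$. Indeed, $\hat z_\xi$ at scale $\delta=\delta_0b^{-L}$ is orthogonal to every $K^L\zeta$, so (21) gives $\|\hat z_\xi-K^L\zeta\|_\infty\gtrsim b^{-\nu L}$.

## 7 Concluding remarks

Theorems 2, 3 and 6 give the sharp form of [6, Theorem 9] for regular pairs. Spline smoothing needs kernel accuracy $h^{2\sigma}$ in general and $h^{2\sigma-d/3}$ for positive semidefinite approximations. Theorems 4 and 5 hold without regularity assumptions. They show that, for sufficiently dense points, a kernel error of the order of the squared target accuracy is necessary and sufficient for reconstruction from the computed trial space.

The lower bounds refer to the uniform error model (1), and additional structure in the kernel error may permit better estimates. The linear rule attaining $\kappa_3$ uses the exact Gramian. We have not determined whether a linear rule computed from $\widetilde K_X$ alone can reach this exponent.
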